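\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title[Sums of truncated Gaussian variables]{Fast simulation of sums of truncated Gaussian variables within probit Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each iteration of the data augmentation Gibbs sampler for a probit-type model draws $n$ truncated Gaussian variables, one per observation, but uses them only through a sum. We show how to simulate the parameter values of this sampler exactly while drawing very few of these variables. Costs are counted in the real-number model, with unit cost for the Gaussian integrals and draws that involve a single observation. Suppose that the latent covariance is known, the truncation sets are convex, the prior is Gaussian, and the initial density is at most $M$ times the posterior. Then $T$ iterations with $p$ coefficients have expected cost $O(np^2)+T\,\poly(p,\log n,\log M)$, instead of order $Tnp$. Nothing is assumed about the covariates or the responses. When the covariance is unknown, we obtain a bounded expected cost per iteration, in fixed dimension, for regular designs, and while the parameter stays within a distance of order $n^{-1/3}$ of a reference value. Finally, a fixed table that is fast for all parameter values would give a subquadratic algorithm for the orthogonal vectors problem.
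\end{abstract}
\maketitle

\section{Introduction}

Let $Z_i\sim N_d(X_i\beta,I)$, $i=1,\ldots,n$, be independent latent vectors, where $X_i$ is a known $d\times p$ matrix and $n\geq2$. One observes only that $Z_i\in C_i$, for convex sets $C_i$ with non-empty interior. The prior density is proportional to $\exp(a'\beta-\beta'Q\beta/2)$, with $Q$ positive semi-definite, and the posterior $\pi$ is assumed to be proper. For $d=1$ this covers the probit model, the ordered probit model with given cut points, and censored regression with given variance. (Uncensored responses may be moved into the prior.) For $d\geq2$ it covers, after a linear change of $Z_i$, multinomial and multivariate probit models with given covariance.

Put $G=Q+\sum_iX_i'X_i$, which is positive definite because $\pi$ is proper. The Gibbs sampler of Albert and Chib (1993) moves from $\beta_t$ to $\beta_{t+1}$ as follows:
\begin{equation}\label{eq:gibbs}
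Z_i\sim N_d(X_i\beta_t,I)\text{ truncated to }C_i,\qquad
\beta_{t+1}\sim N_p\Big(G^{-1}\big(a+\textstyle\sum_iX_i'Z_i\big),\,G^{-1}\Big).
\end{equation}
A run of length $T$ therefore requires $Tn$ truncated Gaussian draws, and $T$ may itself have to grow with $n$ (Johndrow et al., 2019; Ascolani and Zanella, 2025). Chopin (2011) points out that samplers of this kind may need $10^{12}$ draws or more, each from a different distribution. He makes a univariate draw up to three times faster by means of a table that does not depend on the parameters.

We ask whether a table can remove the factor $n$. The sequence $(\beta_t)$ depends on the latent variables only through a sum, so it is enough to simulate that sum. There are two obstacles. The sum is only approximately Gaussian, and we want no approximation error. Also, the distribution of every term changes at every iteration, so that even the mean of the sum seems to require a pass through the data.

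We work in the real-number model of Devroye (1986). The dimension $d$ is fixed, and three operations on a single observation have unit cost:
\begin{itemize}
\item drawing from a Gaussian distribution truncated to $C_i$;
\item computing its moments of order at most four;
\item integrating over $C_i$ the exponential of a quadratic function with complex coefficients.
\end{itemize}
For $d=1$, the last two are explicit in terms of the Gaussian distribution function $\Phi$, at real or complex arguments. For $d\geq2$ they are $d$-dimensional integrals, and our bounds count how many are needed.

\begin{theorem}\label{thm:main}
There is an algorithm which, given the data and a number $M\geq1$, generates $\beta_1,\beta_2,\ldots$ with exactly the joint distribution defined by \eqref{eq:gibbs}, from any $\beta_0$. If $\beta_0$ has a density bounded by $M\pi$, the expected cost of the first $T\geq1$ iterations, set-up included, is
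\[
O\big(np^2+T\,p^2L^3\log n\big),\qquad L=p\log(2np)+\log M .
\]
The implied constant depends only on $d$.
\end{theorem}

The design may be ill-conditioned or contain outliers, the responses may be imbalanced or separated, and the posterior may be far from Gaussian. The condition on $\beta_0$ is mild because $M$ enters through its logarithm. With bounded covariates and a $N(0,I)$ prior, a simple start near the posterior mode has $\log M=O(p\log n)$, see \S\ref{sub:cost}. The average cost of an iteration is then $O(p^5\log^4(np))$.

Exact Markov chain methods that inspect few observations per iteration already exist (Maclaurin and Adams, 2014; Bierkens et al., 2019; Cornish et al., 2019). They replace the Gibbs sampler by another process, and the known bounds on their cost rely on regularity conditions and on concentration of the posterior. Johndrow et al.\ (2015) keep the Gibbs structure but approximate its steps, which changes the invariant distribution. Botev (2017) and others improve the simulation of each $Z_i$. We know of no earlier exact implementation of \eqref{eq:gibbs} whose cost per iteration is sublinear in $n$ for general covariates.

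Section 2 gives a rejection algorithm for a sum of many terms. Section 3 builds the table and proves Theorem \ref{thm:main}. Section 4 treats an unknown covariance, under regularity conditions. Section 5 explains why a single table should not be expected to serve all parameter values, and Section 6 concludes. The appendices contain an outline of the algorithm and the proofs of three lemmas.

\section{Simulating a sum without its terms}

\subsection{Review of current algorithms}

Devroye (1986, Chap.\ XIV; 1988) simulates sums of independent, identically distributed scalar variables in constant expected time, by rejection based on a local limit theorem. This is the closest precedent for what follows. Our terms are vectors with distinct, changing distributions, and we need a cost polynomial in the dimension. We therefore never evaluate the density of the sum, and instead construct a bounded unbiased estimate of it.

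The ingredients are classical: Fourier inversion after exponential tilting (Daniels, 1954), a randomly truncated exponential series (Bhanot and Kennedy, 1985), and a mixture of tilted distributions for the tails (Sadowsky and Bucklew, 1990). As in table methods, and as in G\"obel et al.\ (2024), exactness comes from expensive branches that are rarely taken.

\subsection{Principle of the algorithm}\label{sub:principle}

For complex vectors, $u'v$ is the bilinear product, $u^*$ is the conjugate transpose, and $|u|^2=u^*u$. Let $\varphi$ be the $N_q(0,I)$ density. We wish to simulate a vector $Y\in\R^q$, which will be a standardised sum. Write
\[
\Psi(\zeta)=\E e^{\zeta'Y},\qquad D(\zeta)=\Psi(\zeta)e^{-\zeta'\zeta/2},\qquad \zeta=y+\ii\xi .
\]
Thus $D\equiv1$ when $Y$ is standard Gaussian. Fix $b>0$ and $\gamma\in(0,1/2]$ such that $qe^{-b^2/2}\leq\gamma$. Put $\mathcal Y=[-b,b]^q$ and $R=b\sqrt q$. We assume that $\Psi$ is finite on $\mathcal Y$ and that two conditions hold for every $y\in\mathcal Y$.

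\begin{itemize}
\item[(A)] For $|\xi|\leq R$, one has $D(\zeta)=\exp\sum_ir_i(\zeta)$, where $|r_i(\zeta)|\leq\bar r_i(\zeta)$ and $\sum_i\bar r_i(\zeta)\leq1/8$.
\item[(B)] For $|\xi|>R$, one has $\varphi(\xi)|D(\zeta)-1|\leq\gamma g(\xi)/2$, where $g$ is a fixed probability density.
\end{itemize}

A \emph{fast step} draws an index $I$ with probabilities $\varpi_i\propto\bar r_i(\zeta)$ and returns $\hat r=r_I(\zeta)/\varpi_I$. (It returns $0$ if all the $\bar r_i$ vanish.) Then $\E\hat r=\sum_ir_i(\zeta)$ and $|\hat r|\leq1/8$.

A \emph{slow step} is an evaluation of $\Psi$ or $g$, a draw from $g$, or a draw from the distribution of $Y$ tilted by $e^{u'y}/\Psi(u)$, with $u\in\mathcal Y$. A slow step may use all the terms of the sum.

Let $\mathcal U$ consist of the $2q$ vectors with one coordinate equal to $\pm b$ and the others zero. For $y\notin\mathcal Y$, take the first $k$ such that $|y_k|>b$, and let $u(y)\in\mathcal U$ have $k$th coordinate $b\,\mathrm{sign}(y_k)$. Note that $u(y)'y>b^2$.

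The algorithm repeats independent trials until a value is accepted. A trial is central with probability $1/2$, is a tail trial with probability $\gamma$, and otherwise does nothing.

\medskip\noindent\emph{Central trial.}
\begin{enumerate}
\item Draw $y$ and $\xi$ independently from $\varphi$. Reject if $y\notin\mathcal Y$.
\item If $|\xi|>R$, set $\hat D=1$. Otherwise draw $N$ with $\P(N\geq k)=2^{-k}$, $k\geq0$, perform $N$ independent fast steps at $y+\ii\xi$, and set
\[
\hat D=1+\mathrm{Re}\sum_{k=1}^N\frac{2^k}{k!}\,\hat r_1\cdots\hat r_k .
\]
\item With probability $1-\gamma$, set $\hat E=0$. Otherwise draw $\tilde\xi\sim g$ and set
\[
\hat E=\frac{\varphi(\tilde\xi)\{\mathrm{Re}\,D(y+\ii\tilde\xi)-1\}}{\gamma g(\tilde\xi)}\,\mathbf 1(|\tilde\xi|>R).
\]
\item Accept $y$ with probability $(\hat D+\hat E)/2$.
\end{enumerate}

\noindent\emph{Tail trial.} Draw $u$ uniformly from $\mathcal U$, and draw $y$ from the distribution of $Y$ tilted by $u$. If $y\notin\mathcal Y$ and $u(y)=u$, accept $y$ with probability $q\Psi(u)e^{-u'y}/(2\gamma)$. Otherwise reject.

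\subsection{Acceptance rate}

\begin{proposition}\label{prop:sum}
Under (A) and (B), the acceptance rate is exactly $1/4$, and the accepted value has the distribution of $Y$. On average the algorithm performs $O(1)$ fast steps, $O(\gamma)$ slow steps and $O(q)$ other operations.
\end{proposition}

\begin{proof}
By the definition of $D$,
\begin{equation}\label{eq:mod}
\varphi(\xi)|D(y+\ii\xi)|=(2\pi)^{-q/2}D(y)\,\frac{|\Psi(y+\ii\xi)|}{\Psi(y)} .
\end{equation}
Conditions (A) and (B) thus imply that $\Psi(y+\ii\xi)$ is integrable in $\xi$, for $y\in\mathcal Y$. Taking $y=0$ shows that $Y$ has a continuous density $f$. Fourier inversion of $x\mapsto f(x)e^{y'x}$ at the point $x=y$ gives
\begin{equation}\label{eq:inv}
f(y)=\frac1{(2\pi)^q}\int\Psi(y+\ii\xi)e^{-|y|^2-\ii\xi'y}d\xi
=\varphi(y)\int\varphi(\xi)\,\mathrm{Re}\,D(y+\ii\xi)\,d\xi .
\end{equation}

In a central trial, $|\hat D-1|\leq e^{1/4}-1<1/2$ and $|\hat E|\leq1/2$. The acceptance probability therefore lies in $[0,1]$. Given $y$, and given $\xi$ with $|\xi|\leq R$, the mean of $\hat D$ is $\mathrm{Re}\,D(y+\ii\xi)$. Given $y$, the mean of $\hat E$ is $\int_{|\xi|>R}\varphi(\xi)\{\mathrm{Re}\,D(y+\ii\xi)-1\}d\xi$. By \eqref{eq:inv}, $\E(\hat D+\hat E\mid y)=f(y)/\varphi(y)$. Central trials thus contribute the sub-density $f/4$ on $\mathcal Y$.

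In a tail trial, (A) gives $\Psi(u)\leq2e^{b^2/2}$. The acceptance probability is then at most $qe^{-b^2/2}/\gamma\leq1$. At $y\notin\mathcal Y$, with $u=u(y)$, tail trials contribute
\[
\gamma\cdot\frac1{2q}\cdot\frac{f(y)e^{u'y}}{\Psi(u)}\cdot\frac{q\Psi(u)e^{-u'y}}{2\gamma}=\frac{f(y)}4 .
\]
Each trial therefore accepts with sub-density $f/4$ on the whole of $\R^q$. The expected total cost is four times the expected cost of one trial, and $\E N=1$.
\end{proof}

\section{Known covariance: arbitrary data}

\subsection{Two properties of the model}

After a linear change of $\beta$, which costs $O(np^2+p^3)$, we may assume that $G=I$. An iteration from $\beta$ then returns
\[
a+\sum_iX_i'Z_i+\varepsilon,\qquad\varepsilon\sim N_p(0,I).
\]
Let $P_i(\eta)$ be the probability of $C_i$ under $N_d(\eta,I)$. It extends to an entire function of $\eta$. The truncated distribution has mean $m_i(\eta)=\eta+\nabla\log P_i(\eta)$ and covariance $I-W_i(\eta)$, where $W_i=-\nabla^2\log P_i$. Its moment generating function is
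\begin{equation}\label{eq:mgf}
\E e^{h'Z_i}=e^{h'\eta+h'h/2}\,P_i(\eta+h)/P_i(\eta).
\end{equation}
Since $P_i$ is log-concave (Pr\'ekopa, 1973), $0\preceq W_i\preceq I$. Hence $U=-\log\pi$ satisfies
\[
0\preceq\nabla^2U(\beta)=Q+\sum_iX_i'W_i(X_i\beta)X_i\preceq I .
\]
Write $\Delta=U-\min U$.

The first lemma says that an observation departs from Gaussian behaviour only in proportion to the information $W_i$ that it carries.

\begin{lemma}\label{lem:local}
There is an absolute constant $K\geq6$ such that the following holds with $\rho=1/(K\sqrt{\log n})$, for every $i$ and every $\eta\in\R^d$.
\begin{enumerate}
\item[(i)] For real $h$ with $|h|\leq\rho$, $W_i(\eta+h)\preceq K\{W_i(\eta)+I/n\}$.
\item[(ii)] $P_i(\eta+h)\neq0$ for complex $h$ with $|h|\leq\rho$. On this ball, the function
\[
F_i(h)=\log\frac{P_i(\eta+h)}{P_i(\eta)}-h'\nabla\log P_i(\eta)+\tfrac12h'W_i(\eta)h
\]
satisfies
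\[
|F_i(\tilde h)-F_i(h)|\leq\frac K\rho\,|\tilde h-h|\,\big(\|h\|^2+\|\tilde h\|^2\big),
\]
where $\|h\|^2=h^*\{W_i(\eta)+I/n\}h$.
\end{enumerate}
\end{lemma}

The second lemma says that the chain stays where the posterior density is high, and travels no faster than a random walk.

\begin{lemma}\label{lem:chain}
If $\beta_0\sim\pi$, then for all $u>0$ and $t\geq1$,
\[
\P\{\Delta(\beta_0)>u\}\leq2^pe^{-u/2},\qquad
\P\{|\beta_t-\beta_0|^2>24tu\}\leq2^{p/2}e^{-u}.
\]
\end{lemma}

The proofs are in Appendices B1 and B2.

\subsection{The table}\label{sub:table}

The leverage of observation $i$ is $\lambda_i=\mathrm{tr}(X_i'X_i)$. One has $\sum_i\lambda_i\leq p$ and $|X_iv|^2\leq\lambda_i|v|^2$. By Lemma \ref{lem:chain}, the predictor $X_i\beta_t$ moves slowly when $\lambda_i$ is small, so quantities computed for observation $i$ remain useful for a long time. Few observations can have a large leverage, and we simulate those directly.

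Let $c_0>0$ be a small absolute constant, chosen below, and put
\[
\theta=\frac{c_0\rho^2}{L^3},\qquad\theta_j=2^{1-j}\theta,\qquad J=\lceil\log_2n\rceil+1 .
\]
Split the observations into the classes
\[
I_0=\{i:\lambda_i>\theta\},\quad
I_j=\{i:\theta_{j+1}<\lambda_i\leq\theta_j\}\ \ (1\leq j<J),\quad
I_J=\{i:\lambda_i\leq\theta_J\}.
\]
Then $|I_0|\leq p/\theta$ and $|I_j|\leq2p/\theta_j$ for $j\geq1$. For $j=J$ this follows from $\theta_J\leq1/n$.

Each class $j\geq1$ has an \emph{anchor} $\alpha_j\in\R^p$. For $i\in I_j$ we store $\eta_i=X_i\alpha_j$, together with $m_i(\eta_i)$ and $W_i(\eta_i)$. For the class we store
\[
s_j=\sum_{i\in I_j}X_i'm_i(\eta_i),\qquad
\Omega_j=\sum_{i\in I_j}X_i'\{I-W_i(\eta_i)\}X_i .
\]
We also store a balanced binary tree whose leaves hold the matrices
\[
A_i=X_i'\{W_i(\eta_i)+I/n\}X_i,\qquad i\in I_j .
\]
Each inner node holds the sum of its two children, and the root is denoted by $H_j$. Note that $H_j\preceq2I$. Building all this costs $O(|I_j|p^2)$. Empty classes are ignored.

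By descending the tree, one can draw $i\in I_j$ with probability proportional to $\delta'A_i\delta+v^*A_iv$, for any given $\delta$ and $v$, at cost $O(p^2\log n)$. Such trees are used by Gillenwater et al.\ (2019). Expanding around an anchor is the usual control variate device of subsampling methods (Bardenet et al., 2017).

Class $j$ is rebuilt, with the current state $\beta_t$ as its new anchor, whenever $t$ is a multiple of
\[
\tau_j=\Big\lfloor\frac{\rho^2}{192L\theta_j}\Big\rfloor .
\]
Since $L\geq1$, taking $c_0\leq1/192$ ensures that $\tau_j\geq1$.

\subsection{One iteration}\label{sub:iter}

Let $\beta$ be the current state and put $\delta_j=\beta-\alpha_j$. We first test whether
\begin{equation}\label{eq:test}
\theta_j|\delta_j|^2\leq\rho^2/4\quad\text{and}\quad\delta_j'H_j\delta_j\leq34KL,\qquad j=1,\ldots,J .
\end{equation}
If the test fails, we perform \eqref{eq:gibbs} in the ordinary way. If it succeeds, we draw $Z_i$ directly for $i\in I_0$, and we draw independently
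\[
B=\varepsilon+\sum_{i\notin I_0}X_i'Z_i
\]
by the algorithm of Section 2. To standardise $B$, put
\[
\mu=\sum_{j=1}^J(s_j+\Omega_j\delta_j),\qquad
I+\sum_{j=1}^J\Omega_j=\Lambda\Lambda',\qquad
Y=\Lambda^{-1}(B-\mu).
\]
Then $I\preceq\Lambda\Lambda'\preceq2I$. Take $q=p$, $\gamma=1/n$ and $b^2=32\log(2np)$, so that $qe^{-b^2/2}\leq\gamma$ and $R^2\leq32L$. We now check the two conditions.

\medskip\noindent\emph{Condition (A).} Let $y\in\mathcal Y$ and $|\xi|\leq R$, and put $v=(\Lambda')^{-1}\zeta$. Then $|v|\leq|\zeta|\leq8\sqrt L$. For $i\in I_j$, the test gives $|X_i\delta_j|\leq\rho/2$. Also $|X_iv|\leq8\sqrt{L\theta}\leq\rho/2$ when $c_0$ is small. Let $F_i$ be the function of Lemma \ref{lem:local} at $\eta_i$. Substituting its definition into \eqref{eq:mgf} gives
\[
\E e^{v'B}=\exp\Big(\mu'v+\tfrac12v'\Lambda\Lambda'v+\sum_{i\notin I_0}r_i\Big),\qquad
r_i=F_i(X_i\delta_j+X_iv)-F_i(X_i\delta_j).
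\]
In other words, $D(\zeta)=\exp\sum_ir_i$. By Lemma \ref{lem:local}(ii), for $i\in I_j$,
\[
|r_i|\leq\bar r_i:=\frac{3K}\rho\sqrt{\theta_j}\,|v|\,\big(\delta_j'A_i\delta_j+v^*A_iv\big).
\]
We sum over $i$, using \eqref{eq:test}, $H_j\preceq2I$ and $\sum_j\sqrt{\theta_j}\leq4\sqrt\theta$:
\[
\sum_i\bar r_i\leq\frac{3K}\rho\cdot4\sqrt\theta\cdot8\sqrt L\cdot(34KL+128L)=96K(34K+128)\sqrt{c_0}.
\]
We choose $c_0$ small enough for this to be at most $1/8$.

A fast step selects a class using the roots $H_j$, and then descends the tree of that class. It computes $e^{r_i}$ from two values of $P_i$ and the stored constants. Since $|r_i|\leq1/8$, the principal logarithm recovers $r_i$. The cost is $O(p^2\log n)$.

\medskip\noindent\emph{Condition (B).} The vector $Y$ contains the independent Gaussian term $\Lambda^{-1}\varepsilon$, whose covariance is at least $I/2$. Hence $|\Psi(y+\ii\xi)|\leq\Psi(y)e^{-|\xi|^2/4}$. Let $g$ be the $N_p(0,4I)$ density. By \eqref{eq:mod} and $D(y)\leq e^{1/8}$, for $|\xi|>R$,
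\[
\varphi(\xi)|D(\zeta)-1|\leq3(2\pi)^{-p/2}e^{-|\xi|^2/4}\leq3\cdot2^pe^{-R^2/8}g(\xi)\leq\frac{g(\xi)}{2n}.
\]
The last step uses $e^{R^2/8}=(2np)^{4p}$.

Tilting $Y$ only shifts the mean parameters of $\varepsilon$ and of the $Z_i$, and $\Psi$ is a product of the factors \eqref{eq:mgf} and a Gaussian factor. A slow step therefore costs $O(np+p^2)$.

\medskip
By Proposition \ref{prop:sum}, the new state has the distribution \eqref{eq:gibbs} given the past, whatever the anchors and whatever the outcome of the test. This proves the exactness claim of Theorem \ref{thm:main}.

\subsection{Computational cost}\label{sub:cost}

We first show that the test rarely fails. At time $t$, the anchor $\alpha_j$ equals $\beta_s$ for a deterministic $s$ with $0\leq t-s<\tau_j$. Consider the $2J+1$ events
\begin{equation}\label{eq:good}
\Delta(\beta_t)\leq4L,\qquad\Delta(\alpha_j)\leq4L,\qquad|\delta_j|^2\leq48\tau_jL .
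\end{equation}
For the stationary chain, Lemma \ref{lem:chain} shows that each fails with probability at most $2^pe^{-2L}\leq1/(Mn^2)$. The distribution of our path is at most $M$ times that of the stationary path. So all these events hold, except with probability at most $(2J+1)/n^2=O(1/n)$.

We claim that \eqref{eq:good} implies \eqref{eq:test}. The first inequality of \eqref{eq:test} follows from the definition of $\tau_j$. For the second, put $k(s)=U(\alpha_j+s\delta_j)$ and $h_i=X_i\delta_j$. By Taylor's formula, there is $s\in[0,1]$ such that
\[
k''(s)=4\{k(0)+k(1)-2k(1/2)\}\leq4\{\Delta(\alpha_j)+\Delta(\beta_t)\}\leq32L .
\]
All the terms of $\nabla^2U$ are positive semi-definite, so
\[
\sum_{i\in I_j}h_i'W_i(\eta_i+sh_i)h_i\leq32L .
\]
Since $|h_i|\leq\rho/2\leq1$, we may apply Lemma \ref{lem:local}(i) at the point $\eta_i+sh_i$, with shift $-sh_i$. This gives $\delta_j'H_j\delta_j\leq K(32L+1)+1\leq34KL$, as claimed.

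The first construction of the table costs $O(np^2+p^3)$. The other expected costs, averaged over the iterations, are as follows.
\begin{itemize}
\item Rebuilding class $j$ costs $O(|I_j|p^2/\tau_j)=O(p^3L\log n)$. The total over all classes is $O(p^3L\log^2n)$.
\item The test, the computation of $\mu$ and $\Lambda$, and the return to the original coordinates cost $O(p^2\log n+p^3)$.
\item The observations in $I_0$ cost $O(p^2/\theta)=O(p^2L^3\log n)$.
\item The fast steps cost $O(p^2\log n)$.
\item Slow steps and ordinary iterations occur $O(1/n)$ times on average, and each costs $O(np+p^2)$.
\end{itemize}
Since $p\log n\leq L$, the third item dominates. This completes the proof of Theorem \ref{thm:main}.\qed

\medskip
When $Q$ is positive definite, a suitable initial distribution is $N_p(\tilde\beta,(2G)^{-1})$, where $\tilde\beta$ is any approximate mode. In the coordinates where $G=I$, the bound $\nabla^2U\preceq I$ gives $|\nabla U|^2\leq2\Delta$, and hence $\Delta(\tilde\beta+\delta)\leq2\Delta(\tilde\beta)+|\delta|^2$. The bound $\nabla^2U\succeq Q$ gives $\int e^{-\Delta}\leq(2\pi)^{p/2}(\det Q)^{-1/2}$. One may therefore take
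\[
\log M=2\Delta(\tilde\beta)+\tfrac12\log\det(2GQ^{-1}).
\]
For bounded covariates and a $N(0,I)$ prior, this is $O(p\log n)$ as soon as $\Delta(\tilde\beta)=O(p\log n)$. The one-off cost of finding $\tilde\beta$ is not included in Theorem \ref{thm:main}.

\section{Unknown covariance: regular designs}

Now let $Z_i$ follow $N_d(\Gamma x_i,\Sigma)$ truncated to $C_i$, where $x_i\in\R^s$ and the parameter is $\vartheta=(\Gamma,\Sigma)$. The complete-data likelihood depends on the latent vectors only through
\[
S=\Big(\sum_iZ_ix_i',\ \sum_iZ_iZ_i'\Big)\in\R^q,\qquad q=ds+d(d+1)/2 .
\]
A data augmentation sampler alternates between drawing $S$ given $\vartheta$ and updating $\vartheta$ given $S$. An example is the multinomial probit sampler of McCulloch and Rossi (1994), in the blocked form where each $Z_i$ is drawn as a whole. Their original form updates one coordinate of $Z_i$ at a time, and is not covered.

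The posterior need not be log-concave here, and no Gaussian noise is added to $S$. We make three assumptions:
\begin{itemize}
\item the sets $C_i$ come from a fixed finite list of convex sets with non-empty interior;
\item $|x_i|\leq\kappa$ and $n^{-1}\sum_ix_ix_i'\succeq I/\kappa$, for some $\kappa$;
\item $\vartheta$ lies in a compact set $\Theta$ on which $\Sigma$ is positive definite.
\end{itemize}
In this section, constants may depend on $d$, $s$, $\kappa$, $\Theta$ and the list of sets, but not on $n$.

\begin{theorem}\label{thm:unknown}
Under these assumptions there is $c>0$ with the following property. For any $\vartheta_0\in\Theta$, after a set-up of cost $O(n)$, the statistic $S$ can be simulated exactly, at expected cost $O(1)$, for every $\vartheta\in\Theta$ with $|\vartheta-\vartheta_0|\leq cn^{-1/3}$.
\end{theorem}

If the current parameter lies outside this neighbourhood with probability $\epsilon_n$, drawing $S$ thus costs $O(1+n\epsilon_n)$ on average. The neighbourhood is much wider than the usual posterior scale $n^{-1/2}$. When the $C_i$ are cones, as in the multinomial probit model, replacing $(\Gamma,\Sigma)$ by $(t\Gamma,t^2\Sigma)$, $t>0$, multiplies each $Z_i$ by $t$. It is then enough that some rescaling of $\vartheta$ lies in the neighbourhood.

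Put $\chi(z)=(z,(z_kz_l)_{k\leq l})$. The next lemma replaces the Gaussian noise of Section 3. It is proved in Appendix B3.

\begin{lemma}\label{lem:decay}
Let $\mathcal N$ be the family of distributions $N_d(m,\Sigma)$ truncated to a set in the list, where $(m,\Sigma)$ ranges over a compact set on which $\Sigma$ is positive definite. There is $\nu>0$ such that, for every distribution in $\mathcal N$ and every real $w$,
\[
\mathrm{Cov}\,\chi(Z)\succeq\nu I,\qquad|\E e^{\ii w'\chi(Z)}|\leq(1+|w|^2)^{-\nu}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
For bounded $n$, simulate all the terms. We may therefore take $n$ large.

Write $S=\sum_iB_i\chi(Z_i)$. By assumption, the matrices $B_i$ are bounded and the eigenvalues of $\sum_iB_iB_i'$ are of exact order $n$. The distribution of $Z_i$ under $\vartheta$ is its distribution under $\vartheta_0$ tilted by $\exp\{\delta'B_i\chi(z)\}$. The vector $\delta$ is a linear function of the changes in $\Sigma^{-1}\Gamma$ and $\Sigma^{-1}$, so $|\delta|=O(|\vartheta-\vartheta_0|)$.

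All sufficiently small real tilts of the distributions under $\vartheta_0$ lie in one family $\mathcal N$ as in Lemma \ref{lem:decay}. Their densities are bounded by a multiple of one Gaussian density. It follows that $\E_{\vartheta_0}e^{h'\chi(Z_i)}$ is within $1/2$ of $1$ on a fixed complex ball around $0$. Let $F_i(h)$ be its logarithm minus the Taylor polynomial of degree two of that logarithm. By Cauchy's estimates, $F_i(h)=O(|h|^3)$ on a smaller ball, uniformly in $i$.

The set-up computes the mean $\mu_0$ and the covariance $\Lambda\Lambda'$ of $S$ under $\vartheta_0$. By Lemma \ref{lem:decay}, the singular values of $\Lambda$ are of exact order $\sqrt n$. We apply Proposition \ref{prop:sum} to
\[
Y=\Lambda^{-1}(S-\mu_0-\Lambda\Lambda'\delta),
\]
with $\gamma=1/n$ and $b^2=b_0\log n$, for a large constant $b_0$.

For condition (A), put $v=(\Lambda')^{-1}\zeta$, so that $|v|=O(\sqrt{\log n/n})$. Then $D(\zeta)=\exp\sum_ir_i$, where
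\[
r_i=F_i(B_i'(\delta+v))-F_i(B_i'\delta)=O\big((|\delta|+|v|)^3\big).
\]
For small $c$ and large $n$, we may take $\bar r_i=1/(8n)$. A fast step then draws a uniform index, and costs $O(1)$.

For condition (B), put $w_i=B_i'(\Lambda')^{-1}\xi$. There are constants $c_1\geq1$ and $c_2>0$ such that $|w_i|^2\leq c_1|\xi|^2/n$ and $\sum_i|w_i|^2\geq c_2|\xi|^2$. By concavity of the logarithm,
\[
\sum_i\log(1+|w_i|^2)\geq\frac{c_2n}{c_1}\log\Big(1+\frac{|\xi|^2}n\Big).
\]
Put $\nu_1=\min(\nu c_2/c_1,1/2)$. Lemma \ref{lem:decay} and \eqref{eq:mod} give
\[
\varphi(\xi)|D(\zeta)-1|\leq3(1+|\xi|^2/n)^{-\nu_1n}.
\]
For large $n$ we have $R^2\leq n$ and $\nu_1n\geq2q$. Split the exponent into two halves. For $|\xi|>R$, use $\log(1+x)\geq x/2$ at $x=R^2/n$ on one half, and Bernoulli's inequality on the other:
\[
\varphi(\xi)|D(\zeta)-1|\leq3e^{-\nu_1R^2/4}\Big(1+\frac{\nu_1|\xi|^2}{2q}\Big)^{-q}.
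\]
The last factor is a constant multiple of a Student density $g$. Hence (B) holds when $b_0$ is large enough.

Finally, the tilts required by a tail trial leave the $Z_i$ independent truncated Gaussian vectors. A slow step thus costs $O(n)$, and Proposition \ref{prop:sum} gives the result.
\end{proof}

\section{Tables that serve all parameter values}

The table of Chopin (2011) is built once and serves every input. Ours is rebuilt as the chain moves, and is fast only where the chain is likely to be. The following reduction indicates that some such restriction is needed.

In the orthogonal vectors problem, one is given two lists of $N$ vectors in $\{0,1\}^k$, and must decide whether a vector of the first list is orthogonal to a vector of the second. On a standard word machine, a randomised algorithm of cost $N^{2-\epsilon}\poly(k)$ for this problem would refute the randomised strong exponential time hypothesis (Williams, 2005).

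\begin{proposition}\label{prop:lower}
Let $A\geq1$ and $\epsilon>0$. Suppose that every probit data set with binary covariates and a $N(0,I)$ prior can be turned, at cost $n^A\poly(p)$, into a table with the following property. For every $\beta$, one can draw from a distribution within total variation distance $1/4$ of the transition \eqref{eq:gibbs}, at expected cost $n^{1-\epsilon}\poly(p)$. Then, in the same model of computation, the orthogonal vectors problem has a bounded-error algorithm of expected cost $N^{2-\epsilon'}\poly(k)$, for some $\epsilon'>0$.
\end{proposition}

\begin{proof}
Given $u_1,\ldots,u_n\in\{0,1\}^k$, take $X_i=(u_i',1)$ and $C_i=[0,\infty)$. For a query $w\in\{0,1\}^k$, take $\beta=t(-2w',1)'$ with $t=1000n$. Then $X_i\beta=t$ if $u_i'w=0$, and $X_i\beta\leq-t$ otherwise.

Multiply the next iterate by $G$, and let $V$ be the last coordinate of the result. Then $V$ is $\sum_iZ_i$ plus independent $N(0,n+1)$ noise. If no $u_i$ is orthogonal to $w$, each $Z_i$ has mean at most $1$, so $\E|V|\leq3n$. Otherwise $V$ is stochastically larger than a $N(t,n+2)$ variable. Comparing $V$ with $t/2$ distinguishes these cases with error probability at most $0.01$, or at most $0.26$ with the approximate draw. A majority vote over $O(\log N)$ draws reduces the error to $N^{-3}$.

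Now cut the first list into blocks of size $n=\lceil N^{1/(2A)}\rceil$, and build one table per block. Query every table with every vector of the second list. The total expected cost is $O(N^{3/2}+N^2n^{-\epsilon}\log N)\,\poly(k)$.
\end{proof}

\section{Conclusion}

A Gibbs sampler with $n$ latent variables need not spend time proportional to $n$ on each iteration. For probit-type models with known covariance, started as in Theorem \ref{thm:main}, the average cost of an iteration is polynomial in $p$, $\log n$ and $\log M$, on every data set. The parameter chain is unchanged, so every known result on its convergence still applies. The latent variables are not returned, but any of them can be drawn given $\beta_t$ when it is of interest.

These are complexity results, and we report no timings. The constants are large, and the bound of Theorem \ref{thm:main} improves on the ordinary cost $np$ only when $n$ exceeds $p^4$ by logarithmic factors. It would be useful to lower the power of $p$, and to avoid the $d$-dimensional integrals when $d$ is large. We also do not know whether the regularity conditions of Theorem \ref{thm:unknown} can be removed.

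\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88, 669--679.
\item Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv preprint.
\item Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. \emph{J. Mach. Learn. Res.} 18.
\item Bhanot, G. and Kennedy, A. D. (1985). Bosonic lattice gauge theory with noise. \emph{Phys. Lett. B} 157, 70--76.
\item Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 1288--1320.
\item Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. \emph{J. R. Stat. Soc. B} 79, 125--148.
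\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Chopin, N. (2011). Fast simulation of truncated Gaussian distributions. \emph{Stat. Comput.} 21, 275--288. arXiv:1201.6140.
\item Cornish, R., Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis--Hastings for exact Bayesian inference with large datasets. \emph{Proc. ICML}.
\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.
\item Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\item Devroye, L. (1988). Generating sums in constant average time. \emph{Proc. Winter Simulation Conference}.
\item Gillenwater, J., Kulesza, A., Mariet, Z. and Vassilvitskii, S. (2019). A tree-based method for fast repeated sampling of determinantal point processes. \emph{Proc. ICML}.
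\item G\"obel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
\item Johndrow, J. E., Mattingly, J. C., Mukherjee, S. and Dunson, D. (2015). Optimal approximating Markov chains for Bayesian inference. arXiv preprint.
\item Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. \emph{J. Amer. Statist. Assoc.} 114, 1394--1403.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
\item Maclaurin, D. and Adams, R. P. (2014). Firefly Monte Carlo: exact MCMC with subsets of data. \emph{Proc. UAI}.
\item McCulloch, R. and Rossi, P. E. (1994). An exact likelihood analysis of the multinomial probit model. \emph{J. Econometrics} 64, 207--240.
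\item Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.} 134, 165--197.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Sadowsky, J. S. and Bucklew, J. A. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. \emph{IEEE Trans. Inform. Theory} 36, 579--588.
\item Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\item Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348, 357--365.
\end{list}}

\section*{Appendix A: Outline of the algorithm for a known covariance}

Change coordinates so that $G=I$, compute the leverages, and form the classes $I_0,\ldots,I_J$. Then, for $t=0,1,2,\ldots$:
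\begin{enumerate}
\item For each $j\geq1$ such that $\tau_j$ divides $t$, set $\alpha_j=\beta_t$ and rebuild class $j$ as in \S\ref{sub:table}.
\item If \eqref{eq:test} fails at $\beta_t$, obtain $\beta_{t+1}$ from \eqref{eq:gibbs} and skip the remaining steps.
\item Draw $Z_i$ for $i\in I_0$.
\item Compute $\mu$ and $\Lambda$ as in \S\ref{sub:iter}.
\item Repeat the trials of \S\ref{sub:principle} until a value $Y$ is accepted.
\item Set $\beta_{t+1}=a+\sum_{i\in I_0}X_i'Z_i+\mu+\Lambda Y$.
\end{enumerate}

\section*{Appendix B: Proofs of the lemmas}

\subsection*{B1. Proof of Lemma \ref{lem:local}}

We drop the index $i$. The constants $k_0,k_1,\ldots$ are absolute. We use two standard facts about a smooth density proportional to $e^{-\Xi}$ with $\nabla^2\Xi\succeq2I$.
\begin{itemize}
\item Its covariance is at most $\E(\nabla^2\Xi)^{-1}$ (Brascamp and Lieb, 1976).
\item Every $1$-Lipschitz function $\phi$ satisfies $\E e^{t(\phi-\E\phi)}\leq e^{t^2/4}$ for real $t$, and hence $\P(\phi-\E\phi>t)\leq e^{-t^2}$ for $t>0$ (Ledoux, 2001, Chap.\ 5).
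\end{itemize}

\emph{Splitting the Gaussian noise.} Let $e^{-V(x)}$ be the probability of $C$ under $N_d(x,I/2)$. As for $W$, but at variance $1/2$, one has $0\preceq\nabla^2V\preceq2I$. Moreover
\begin{equation}\label{eq:conv}
P(\eta)\propto\int e^{-|x-\eta|^2-V(x)}dx=\int e^{-|x|^2-V(\eta+x)}dx .
\end{equation}
Fix $\eta$, and let $X$ have density proportional to $e^{-|x-\eta|^2-V(x)}$. Both facts apply to $X$.

For complex $h$, put $\omega=e^{2h'(X-\E X)}$. The ratio $P(\eta+h)/P(\eta)$ is $\E\omega$ times a factor that does not vanish. By concentration, there is $k_0>0$ such that $\E|\omega-1|\leq1/2$ and $\E|\omega|^4\leq2$ for $|h|<k_0$. On this ball $P(\eta+h)\neq0$, and we may define $\E_h\phi=\E(\phi\omega)/\E\omega$. Take $K\geq6$ large enough that $2\rho<k_0$ for all $n\geq2$.

\emph{Two formulae for $W$.} Let $u$ be a real unit vector, and put
\[
w=u'W(\eta)u,\qquad\phi_0=u'\nabla^2V(X)u,\qquad\psi=u'\nabla V(X)-\E\,u'\nabla V(X).
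\]
Differentiating the second integral in \eqref{eq:conv} gives
\begin{equation}\label{eq:W}
u'W(\eta+h)u=\E_h\phi_0-\E_h\psi^2+(\E_h\psi)^2 .
\end{equation}
This holds for real $h$, and extends by analytic continuation to complex $h$ with $|h|<k_0$. At $h=0$ it shows that $\E\psi^2\leq\E\phi_0$, because $w\geq0$.

Differentiating the first integral gives $W(\eta)=2I-4\,\mathrm{Cov}\,X$. Since $1/(2+x)\leq1/2-x/8$ on $[0,2]$, the Brascamp--Lieb inequality yields $W(\eta)\succeq\frac12\E\nabla^2V(X)$. Therefore
\[
\E\psi^2\leq\E\phi_0\leq2w .
\]

\emph{A bound on the complex ball.} Let $\phi$ be either $\phi_0$ or $\psi^2$. Then $\phi\geq0$. Also $\E\phi^4$ is bounded by an absolute constant, because $\phi_0\leq2$ and $\psi$ is centred and $2$-Lipschitz. For $0<|h|\leq2\rho$, concentration gives
\[
\P(|\omega|>e)\leq e^{-1/(4|h|^2)}\leq n^{-K^2/16}\leq n^{-2}.
\]
By H\"older's inequality,
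\[
\E(\phi|\omega|)\leq e\,\E\phi+(\E\phi^4)^{1/4}(\E|\omega|^4)^{1/4}\P(|\omega|>e)^{1/2}\leq k_1(w+1/n).
\]
In addition $|\E(\psi\omega)|^2\leq\E(\psi^2|\omega|)\,\E|\omega|$ and $|\E\omega|\geq1/2$. Substituting into \eqref{eq:W}, we obtain
\begin{equation}\label{eq:harnack}
|u'W(\eta+h)u|\leq k_2\|u\|^2\qquad\text{for }|h|\leq2\rho\text{ and real }u .
\end{equation}
This proves (i), provided that $K\geq k_2$.

\emph{The remainder.} By polarisation, \eqref{eq:harnack} holds for complex $u$ with $2k_2$ in place of $k_2$. For $|h|\leq\rho$, Cauchy's estimate in the direction $v$ then bounds the third derivative:
\[
|\nabla^3\log P(\eta+h)[u,u,v]|\leq2k_2\|u\|^2|v|/\rho .
\]
The first two derivatives of $F$ vanish at $0$, so
\[
|v'\nabla F(h)|=\Big|\int_0^1(1-s)\nabla^3\log P(\eta+sh)[h,h,v]\,ds\Big|\leq k_2\|h\|^2|v|/\rho .
\]
Integrate this along the segment from $h$ to $\tilde h$, and use the convexity of $\|\cdot\|^2$. This proves (ii).\qed

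\subsection*{B2. Proof of Lemma \ref{lem:chain}}

The function $U$ is convex and $e^{-U}$ is integrable, so $U$ has a minimiser $\hat\beta$. By convexity, $\Delta(\beta)/2\geq\Delta((\beta+\hat\beta)/2)$. A change of variable gives $\int e^{-\Delta/2}\leq2^p\int e^{-\Delta}$, that is, $\E_\pi e^{\Delta/2}\leq2^p$. The first bound follows from Markov's inequality.

For the second bound, multiply the factors \eqref{eq:mgf} and use $\sum_iX_i'X_i=I-Q$. For real $v$, this gives
\begin{equation}\label{eq:step}
\E\big[e^{v'(\beta_{s+1}-\beta_s)}\mid\beta_s\big]=e^{|v|^2}\,\frac{\pi(\beta_s+v)}{\pi(\beta_s)} .
\end{equation}
Say that a random vector $V$ has \emph{scale} $\sigma$ if $\E e^{v'V}\leq e^{\sigma^2|v|^2}$ for all real $v$. By H\"older's inequality, scales add under summation, whatever the dependence. Integrating \eqref{eq:step} against $\pi$ shows that one step of the stationary chain has scale $1$.

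We now use the forward--backward martingale decomposition of Lyons and Zheng (1988), in the discrete form of Naor et al.\ (2006). Put
\[
D_s^\pm=\beta_{s\pm1}-\beta_s+\nabla U(\beta_s).
\]
By \eqref{eq:step} and the convexity of $U$,
\[
\E[e^{v'D_s^+}\mid\beta_0,\ldots,\beta_s]\leq e^{|v|^2}.
\]
A sum of $k$ distinct terms $D_s^+$ thus has scale $\sqrt k$. The chain is reversible, since $\beta_s$ and $\beta_{s+1}$ are independent and identically distributed given the latent variables drawn between them. The same bound therefore holds for the $D_s^-$. Now
\[
\beta_{2k}-\beta_0=\sum_{s=1,3,\ldots,2k-1}(D_s^+-D_s^-),
\]
so $\beta_{2k}-\beta_0$ has scale $2\sqrt k$, and $\beta_{2k+1}-\beta_0$ has scale $2\sqrt k+1$. In both cases, $V=\beta_t-\beta_0$ has scale $\sqrt{3t}$.

Finally, let $\xi\sim N_p(0,I)$ be independent of $V$. Then
\[
\E e^{|V|^2/(24t)}=\E e^{\xi'V/\sqrt{12t}}\leq\E e^{|\xi|^2/4}=2^{p/2},
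\]
and Markov's inequality concludes the proof.\qed

\subsection*{B3. Proof of Lemma \ref{lem:decay}}

The densities in $\mathcal N$ depend continuously on $(m,\Sigma)$, and are bounded by a multiple of one density $N_d(0,\sigma^2I)$. For $w\neq0$, the polynomial $w'\chi$ is not constant, so $w'\chi(Z)$ has no atoms. The covariance bound follows by compactness.

Put $\psi(w)=|\E e^{\ii w'\chi(Z)}|$. The following bounds are uniform over $\mathcal N$. For small $w$, the covariance bound and the bounded fourth moments give $\psi(w)\leq1-c|w|^2$, for some $c>0$. On any compact set of non-zero $w$, continuity and the absence of atoms give $\sup\psi<1$. It remains to prove that $\psi(w)=O(|w|^{-1/2})$ for large $w$.

The map from $w$ to the gradient of $w'\chi$ is linear and injective. Hence some partial derivative $\ell=\partial_k(w'\chi)$ is an affine function whose coefficients, including the constant term, have norm at least a constant times $|w|$. By the Gaussian bound on the density, the event $|\ell(Z)|<|w|^{1/2}$ has probability $O(|w|^{-1/2})$.

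On each line parallel to the $k$th axis, the complement of this event consists of at most two intervals. On each of them, $\ell$ is monotone and $|\ell|\geq|w|^{1/2}$. Van der Corput's lemma (Stein, 1993, Chap.\ VIII) then bounds the integral of $e^{\ii w'\chi}$ over any subinterval by $3|w|^{-1/2}$. The density is log-concave, so its upper level sets on the line are intervals. Integrating over the levels bounds the contribution of the line by $6|w|^{-1/2}$ times the maximum of the density on that line. By the Gaussian bound again, these maxima have a bounded integral over the other coordinates.

The three ranges together give $\psi(w)\leq(1+|w|^2)^{-\nu}$ for small enough $\nu$.\qed

\end{document}
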